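# An Exact Second-Order Condition for the Limits of Stochastic Gradient Descent in Definable $C^{1,1}$-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a stationary point of a $C^{1,1}$-smooth function *admissible* if the function has no descent of second order there, or if a positive semi-definite limiting Hessian is reached along a critical direction. We prove that, for functions definable in an o-minimal structure, stochastic gradient descent almost surely has no other limits. The noise is assumed nondegenerate with bounded third moments, and the steps are of order $k^{-\alpha}$ with $0<\alpha<1$. In particular, the limiting second-order subdifferential at the limit has a linear positive semi-definite selection. For semialgebraic functions, bounded noise and $1/2<\alpha<1$, the condition is exact: every admissible point becomes a limit, with positive probability, after a $C^2$ perturbation whose gradient and Hessian vanish at that point. An example shows that definability cannot be omitted when $\alpha>2/3$.

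*2020 Mathematics Subject Classification.* 49J52, 49J53, 62L20, 90C26.

*Key words and phrases.* Second-order subdifferential, optimality condition, stochastic gradient descent, saddle point, o-minimal structure.

## 1. Introduction

For a $C^2$ function, positive semi-definiteness of the Hessian plays two roles. It is necessary for a local minimum, and it is the condition that noisy gradient methods enforce at their limits [2, 14, 16, 17]. Chieu, Lee and Yen [3] showed that the first role splits in two when the gradient is only Lipschitz. At a local minimizer, the Fréchet second-order subdifferential is positive semi-definite [3, Theorem 3.3], whereas the limiting one merely has a positive semi-definite selection [3, Theorem 3.7]. The first condition was extended to prox-regular functions in [12]. It is natural to ask what becomes of the second role. Does stochastic gradient descent (SGD) enforce one of these conditions, and what exactly does it enforce?

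The main results on nonsmooth saddle points avoid this question by assuming hidden smoothness. Davis and Drusvyatskiy [6], Bianchi, Hachem and Schechtman [1], and Davis, Drusvyatskiy and Jiang [7] treat saddles lying on an active manifold. In [5], the Moreau envelope is required to have a Lipschitz Hessian near its stationary points. These hypotheses hold after a generic linear perturbation, but they exclude the points at which a $C^{1,1}$ function fails to be $C^2$. Recent work without them concerns particular sparse models [21], or approximate Goldstein stationarity, in which nearby Hessians are convexified [10].

We answer the question for definable $C^{1,1}$ functions, with no assumption on the local structure of the stationary point. The answer is the admissibility condition of Definition 2.1.

- Under nondegenerate noise and steps of order $k^{-\alpha}$, $0<\alpha<1$, the limit of SGD is almost surely admissible whenever it exists (Theorem 4.2). With small steps of order $\gamma$, any other stationary point is left, with high probability, within $\gamma^{-1}\log^q(1/\gamma)$ iterations (Theorem 4.1).
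- For semialgebraic functions, bounded noise and $1/2<\alpha<1$, no stronger second-order condition is enforced (Theorem 5.1 and Corollary 5.2).

Admissibility implies the selection condition of [3], even with a linear selection. It is incomparable with the Fréchet condition. We do not treat steps of order $1/k$ or the explicit subgradient method, and our constants are not explicit.

The difficulty is that a rapidly varying Hessian can stabilize a direction of negative curvature (Example 4.5). We show that, for definable functions, such variation is rare even along perturbed gradient curves. The recent preprints [19, 20] study non-oscillation of exact gradient trajectories. We need an estimate that tolerates noise, and we prove it independently of them. The comparison of two runs of the algorithm is borrowed from [11], and the control of the quotient $\varphi(x)/|x|^2$ is inspired by [13].

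Section 2 collects definitions and Section 3 the deterministic estimates. Necessary and sufficient conditions for convergence are proved in Sections 4 and 5, respectively.

## 2. Preliminaries

A function $\varphi:\mathbb R^n\to\mathbb R$ is $C^{1,1}$ if $\nabla\varphi$ is locally Lipschitz. Its Fréchet and limiting second-order subdifferentials are then given by the scalarization formulas (see [12, 15])
$$\widehat\partial^2\varphi(\bar x)(u)=\widehat\partial\langle u,\nabla\varphi\rangle(\bar x),\qquad \partial^2\varphi(\bar x)(u)=\partial\langle u,\nabla\varphi\rangle(\bar x).$$
A *limiting Hessian* at $\bar x$ is a limit $H$ of matrices $\nabla^2\varphi(z_j)$ with $z_j\to\bar x$. It satisfies $Hu\in\partial^2\varphi(\bar x)(u)$ for all $u$; see the proof of [3, Theorem 3.7]. We write $\mathbb B_r(x)$ for closed balls and put
$$\varphi_x(v):=\varphi(x+v)-\varphi(x)-\langle\nabla\varphi(x),v\rangle,\qquad \Gamma_x(v):=\nabla\varphi(x+v)-\nabla\varphi(x).$$

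**Definition 2.1.** A stationary point $\bar x$ of $\varphi$ is *admissible* if at least one of the following holds.

**(Q)** $\liminf_{x\to\bar x}\,(\varphi(x)-\varphi(\bar x))/|x-\bar x|^2\ge0$.

**(D)** There are points $z_j\to\bar x$, $z_j\ne\bar x$, at which $\nabla^2\varphi$ exists, such that
$$|\nabla\varphi(z_j)|/|z_j-\bar x|\to0\quad\text{and}\quad\liminf_j\lambda_{\min}(\nabla^2\varphi(z_j))\ge0.$$

The next lemma is a form of Jensen's lemma; compare [4, Lemma A.3].

**Lemma 2.2.** *If $\varphi_x(v)>-cr^2/2$ whenever $|v|=r$, then $\lambda_{\min}(\nabla^2\varphi)\ge-c$ on a subset of $\mathbb B_r(x)$ of positive measure.*

*Proof.* Put $\phi=\varphi_x+c|\cdot|^2/2$. For every small $u$, the minimum of $\phi-\langle u,\cdot\rangle$ over $\mathbb B_r(0)$ is attained in the interior. The Lipschitz map $\nabla\phi$ sends the set of these minimizers onto a neighborhood of $0$, so this set has positive measure. At almost all of its points, $\nabla^2\phi$ exists and is positive semi-definite. □

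Consequently, **an admissible point has a positive semi-definite limiting Hessian $H$**, and $u\mapsto Hu$ is a linear positive semi-definite selection of $\partial^2\varphi(\bar x)$. For $C^2$ functions, admissibility just means $\nabla^2\varphi(\bar x)\succeq0$.

A $C^2$ function $h$ is *flat* at $\bar x$ if $h$, $\nabla h$ and $\nabla^2h$ vanish there. Adding a flat function changes neither admissibility nor the second-order subdifferentials at $\bar x$.

"Definable" refers to a fixed o-minimal expansion of the real field, such as the semialgebraic sets. We use these facts from [8, 9]:

- definable choice, curve selection, and the monotonicity theorem;
- $C^k$ cell decomposition with parameters, which bounds the number of cells and of monotonicity intervals uniformly over a definable family;
- the inequality $\dim(\overline M\setminus M)<\dim M$ for nonempty definable $M$.

By SGD we mean the recursion
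$$x_{k+1}=x_k-\gamma_k\big(\nabla\varphi(x_k)+\xi_{k+1}\big)\tag{2.1}$$
with deterministic steps $\gamma_k>0$. Let $\mathcal F_k$ be generated by $x_0,\xi_1,\dots,\xi_k$. The noise always satisfies $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$. It is *nondegenerate* with constant $B$ if
$$\mathbb E[|\xi_{k+1}|^3\mid\mathcal F_k]\le B,\qquad \mathbb E[\langle\xi_{k+1},u\rangle^2\mid\mathcal F_k]\ge|u|^2/B\quad\forall u\in\mathbb R^n.\tag{2.2}$$

## 3. Perturbed Gradient Curves

In this section $\varphi$ is definable, $\nabla\varphi$ is 1-Lipschitz on $\mathbb R^n$, and $|\nabla\varphi|\le L$ with $L\ge1$. For a Lipschitz curve $y:[0,T]\to\mathbb R^n$, $T\in\mathbb N$, put
$$e:=\dot y+\nabla\varphi(y),\qquad\mathcal E:=\frac1T\int_0^T|e|^2\,dt.$$
An interval *crosses* $(Z,s)$ if $\operatorname{dist}(y(\cdot),Z)$ takes on it both a value $\le s$ and a value $\ge2s$. For $\ell\in\mathbb N$, let $T\cdot X(Z,s,\ell)$ be the number of integers $j\in[0,T-\ell]$ for which $[j,j+\ell]$ crosses $(Z,s)$.

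**Theorem 3.1.** *There are $\kappa\in(0,1]$ and $p\ge0$, depending only on $n$, with the following property. For every definable family $\mathcal Z$ of subsets of $\mathbb R^n$ there is $C=C(\varphi,\mathcal Z)$ such that*
$$X(Z,s,\ell)\le C\ell\Big(\frac{\mathcal E}{s^2}+\frac{\Lambda^p}{T}\Big)^\kappa,\qquad\Lambda:=\log(2+T+1/s),$$
*for all $T$, $y$, $s>0$, $\ell$ and $Z\in\mathcal Z$.*

*Proof.* We use induction on an upper bound $d$ for the dimensions of the members of $\mathcal Z$. The case of empty sets is trivial. Let $\kappa,p$ work in dimensions less than $d$.

*Step 1: graphs.* Let $0<\eta\le1/10$. An *$\eta$-graph* is a set $M=\{a+m(a):a\in\Omega\}$, where $\Omega$ is open in a $d$-dimensional subspace $V$ and $m:\Omega\to V^\perp$ is $C^1$ with $\|Dm\|\le\eta$.

Each $Z\in\mathcal Z$ is a union of at most $C\eta^{-n^2}$ sets, each of which is an $\eta$-graph or has dimension less than $d$. Moreover, these sets belong to one definable family independent of $\eta$. Indeed, first set aside the points near which $Z$ is not a $d$-dimensional $C^1$ manifold. For each $V$ in a sufficiently fine net of the Grassmannian, take the remaining points whose tangent space has slope less than $\eta$ over $V$. Decompose this set into $C^1$ cells in orthonormal coordinates whose first $d$ axes span $V$. Its $d$-dimensional cells are $\eta$-graphs.

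Since $X$ is subadditive in $Z$, we may assume that $Z$ itself is a $1/10$-graph.

Let $P,P^\perp$ be the projections onto $V,V^\perp$. Suppose that $\operatorname{dist}(x,M)\le2A$ and $\operatorname{dist}(x,\overline M\setminus M)\ge10A$. Then $Px\in\Omega$, and the *foot* $\pi_M(x):=Px+m(Px)$ satisfies
$$|x-\pi_M(x)|\le1.1\operatorname{dist}(x,M).\tag{3.1}$$
To see this, take a nearest point $z\in\overline M$, which must lie in $M$, and lift the segment $[Pz,Px]$ to $M$. The lift stays within $5A$ of $x$, so it cannot reach $\overline M\setminus M$.

*Step 2: walls.* Fix an integer $\lambda\in[1,T]$ and put $\eta=c_0/\lambda$, where $c_0=c_0(n)\le1/10$ is chosen below. Cover $Z$ as in Step 1. For each $\eta$-graph $M$ of the cover define, on $\Omega\times V^\perp$,
$$G(a,w):=\big(P^\perp-Dm(a)P\big)\nabla\varphi(a+m(a)+w).$$
This map is continuous, and 2-Lipschitz in $w$. Let $G_i$ be its coordinates in an orthonormal basis of $V^\perp$.

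Consider the scales $A=4s,8s,16s,\dots$ not exceeding $2(s+\lambda L+\sqrt\lambda s)$. There are at most $C\Lambda$ of them. The *walls of scale $A$* are:

- the lower-dimensional sets of the cover, the set $\overline Z\setminus Z$, and the sets $\overline M\setminus M$;
- the graphs of $m$ over $\Omega\cap\operatorname{bd}\{a\in\Omega:G_i(a,w)<\tau\}$, where $w$ ranges over an $\eta A$-net of the ball of radius $2A$ in $V^\perp$ that contains $0$, and $\tau\in\eta A\mathbb Z\cap[-15A,15A]$.

With each wall $Y$ associate the *test sets*
$$\{z\in Y+v:\ iA/100\le\operatorname{dist}(z,Z)\le(i+1)A/100\},\qquad 0\le i\le100,$$
where $v$ ranges over an $A/100$-net of $\mathbb B_{10A}(0)$. There are at most $C\lambda^{n^2+n+1}$ test sets of each scale. They have dimension less than $d$ and belong to a definable family independent of $\lambda$, $s$ and $A$.

Call a window $J=[j,j+\lambda]\subset[0,T]$, with $j$ an integer, *good* if $\int_J|e|^2\le s^2$ and $J$ crosses no pair $(Y',A/100)$ with $Y'$ a test set of scale $A$.

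*Step 3: in a good window, at most $C\ell\sqrt\lambda$ intervals $[j',j'+\ell]$ with integer $j'$ cross $(Z,s)$.* Let $I=[t_1,t_2]$ run from the first to the last time in $J$ at which $\operatorname{dist}(y,Z)\le s$; if there is no such time, nothing is to be proved. Every crossing interval meets $I$. The claim is therefore clear if $|I|<1$, or if $D:=\max_I\operatorname{dist}(y,Z)<2s$. Otherwise choose the scale $A$ with $A/2\le D<A$.

On $I$, the curve stays at distance at least $10A$ from all walls of scale $A$. If not, at some time it is within $A/100$ of a test set, and so it is within $A/50$ of that set throughout $J$. Then $\operatorname{dist}(y,Z)$ varies by at most $A/20$, whereas it varies by at least $A/2-s\ge A/4$.

By (3.1), $\pi_Z(y(t))$ is a continuous curve in $Z$ that meets no wall. It starts in some $\eta$-graph $M$ of the cover. Since $M$ is open in $Z$ and $\overline M\setminus M$ is a wall, it remains in $M$. Put $a=Py$ and $w=y-\pi_M(y)$. Applying (3.1) twice gives
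$$\operatorname{dist}(y,Z)\le|w|\le1.21\operatorname{dist}(y,Z)\quad\text{on }I.\tag{3.2}$$
In particular $|w|\le2A$, the curve $\pi_M(y)$ meets no wall, and
$$|\dot w+G(a,w)|\le2|e|.$$
Each inequality $G_i(a(t),w')<\tau$ used in Step 2 is thus true on all of $I$ or false on all of $I$.

Suppose that $|G_i(a(t_1),0)|\ge10A$ for some $i$. Then $G_i(a,w)$ has constant sign and modulus at least $5A$ on $I$. Integration gives $5A|I|\le3s+2s\sqrt{|I|}$, contradicting $|I|\ge1$.

Hence $|G_i(a(t_1),w')|<14A$ for all $i$ and all $|w'|\le2A$. The walls now yield
$$|G(a(t),w')-G(a(t_1),w')|\le C\eta A\qquad(t\in I,\ |w'|\le2A).$$
With $z_1=\pi_M(y(t_1))$, define on $V^\perp$
$$\psi(w'):=\varphi(z_1+w')-\langle Dm(a(t_1))P\nabla\varphi(z_1),w'\rangle.$$
Its gradient is 1-Lipschitz and differs from $G(a(t_1),w')$ by at most $\eta|w'|$. So $|\dot w+\nabla\psi(w)|\le C\eta A+2|e|$. Square and integrate, using $|w(t_1)|,|w(t_2)|\le2s$:
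$$\mathcal D:=\int_I\big(|\dot w|^2+|\nabla\psi(w)|^2\big)\le Cs|\nabla\psi(0)|+Cs^2+C\eta^2\lambda A^2.$$
On $[t_1,t_1+1]$ we have $|w|\le2s+\sqrt{\mathcal D}$, and $|\nabla\psi(w)|\le\sqrt{\mathcal D}$ at some time. Thus $|\nabla\psi(0)|\le2s+2\sqrt{\mathcal D}$, and consequently $\mathcal D\le Cs^2+C\eta^2\lambda A^2$.

The length $\mathcal L$ of $w$ on $I$ therefore satisfies
$$\mathcal L\le\sqrt{\lambda\mathcal D}\le C\sqrt\lambda\,s+Cc_0A,\qquad C=C(n).$$
By (3.2), $\mathcal L\ge A/2-1.21s\ge A/6$. Choosing $c_0$ small gives $\mathcal L\le C\sqrt\lambda\,s$. Again by (3.2), each crossing inside $I$ uses length at least $s/2$. So $J$ contains at most $C\sqrt\lambda$ non-overlapping crossing intervals, which proves the claim.

*Step 4: counting.* Put $\vartheta=\mathcal E/s^2+\Lambda^{p+1/\kappa}/T$ and $b=n^2+n+2$. We may assume $\vartheta\le1$. Sum the induction hypothesis over all test sets and scales. The number of windows that are not good, divided by $T$, is at most
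$$\frac{\lambda\mathcal E}{s^2}+C\lambda^b\sum_A\Big(\frac{\mathcal E}{A^2}+\frac{\Lambda^p}T\Big)^\kappa\le C\lambda^b\vartheta^\kappa.$$
If $2\ell\le\lambda$, all but $C\lambda$ of the intervals $[j',j'+\ell]$ lie in at least $\lambda/2$ windows. Double counting and Step 3 give
$$X(Z,s,\ell)\le C\ell\lambda^{-1/2}+C\lambda^b\vartheta^\kappa.$$
This is trivially true if $2\ell>\lambda$. Taking $\lambda=\lfloor\vartheta^{-\kappa/(2b)}\rfloor\le T$ yields $X\le C\ell\vartheta^{\kappa/(4b)}$, and the induction is complete. □

Let $0<\eta\le1$. We call an integer $j$ *$(s,\eta,\ell)$-steady* for $y$ if, for all $t\in[j,j+\ell]$:

- **(a)** $|\Gamma_{y(t)}(v)-\Gamma_{y(j)}(v)|\le\eta s$ whenever $|v|\le s$;
- **(b)** $|y(t)-y(j)|\le\eta s$, provided that $|y(j)|\le s$.

**Corollary 3.2.** *With $\Lambda=\log(2+T+1/(\eta s))$, the number of integers in $[0,T-\ell]$ that are not $(s,\eta,\ell)$-steady is at most*
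$$CT\ell\,\eta^{-n-3}\big(\mathcal E/s^2+\Lambda^p/T\big)^\kappa.$$

*Proof.* Put $\sigma=\eta s/(20n)$ and take a $\sigma$-net of $\mathbb B_s(0)$. If (b) fails, then $[j,j+\ell]$ crosses $(\{v\},\sigma)$ for a point $v$ of the net.

If (a) fails, then for some $v$ in the net a coordinate $g(x)$ of $\Gamma_x(v)$ varies by at least $18\sigma$ along $y$. The function $g$ is 2-Lipschitz and bounded by $s$. Hence $[j,j+\ell]$ crosses $(\{g=\tau\},\sigma)$ for some $\tau\in\sigma\mathbb Z\cap[-s,s]$. Apply Theorem 3.1 to these $O(\eta^{-n-1})$ sets. □

For $v\ne0$ and $r>0$, put
$$W_x(v):=\frac{2\varphi_x(v)}{|v|^2},\qquad N_x(v):=\frac{\langle\Gamma_x(v),v\rangle}{|v|^2},\qquad\Delta_x(r):=\max_{|v|=r}|N_x(v)-W_x(v)|.$$
Both $W_x$ and $N_x$ are bounded by $1$ and have gradients bounded almost everywhere by $4/|v|$. Thus $\Delta_x$ is 8-Lipschitz as a function of $\log r$.

**Lemma 3.3.** *There is $C_0$ such that $\int_0^\infty\Delta_x(r)\,dr/r\le C_0$ for all $x$.*

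*Proof.* Choose, definably in $(x,r)$, a unit vector $\theta(r)$ such that $r\theta(r)$ attains the maximum. The radial derivative of $W_x$ is $2(N_x-W_x)/r$. Hence, for all but finitely many $r$,
$$2\Delta_x(r)/r\le\Big|\frac d{dr}W_x(r\theta(r))\Big|+4|\theta'(r)|.$$
The functions $W_x(r\theta(r))$ and $\theta(r)$ are bounded and belong to definable families. Their total variations are therefore bounded independently of $x$. □

Next we show that two steady curves cannot separate along a direction of negative curvature. Given $\beta\in(0,1/10]$ and $\delta>0$, put
$$s_i=2^i\delta,\qquad\eta_i=i^{-4},\qquad\ell_i=\lceil2i/\beta\rceil,\qquad\bar\imath=\min\{i\ge1:s_i\ge8L/\beta\}.\tag{3.12}$$

**Proposition 3.4.** *Let $i_1$ be sufficiently large in terms of $\beta$, and let $2i_1\le i_2\le\bar\imath$. There are no Lipschitz curves $y,y'$ on $[0,\ell_{\bar\imath}]$, with errors $e,e'$ and $y(0)=y'(0)=x$, that satisfy all of the following:*

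1. *$\int_{s_{i_1}}^{s_{i_2}}\Delta_x(r)\,dr/r<\beta^2/16$;*
2. *$u:=y'-y$ satisfies $2s_{i_1}\le|u(1)|\le8s_{i_1}$ and $W_x(u(1))\le-5\beta$;*
3. *$|e|,|e'|\le\eta_is_i$ almost everywhere on $[1,\ell_i]$, for $i_1\le i\le\bar\imath$;*
4. *time $0$ is $(s_i,\eta_i,\ell_i)$-steady for $y$ when $i_1\le i\le\bar\imath$, and for $y'$ when $i_2\le i\le\bar\imath$.*

*Proof.* Suppose that such curves exist. Write $\Gamma=\Gamma_x$, $W=W_x(u(t))$ and $N=N_x(u(t))$. Condition 1 and the Lipschitz property of $\Delta_x$ give $\Delta_x\le\beta$ on $[s_{i_1},s_{i_2}]$. So $N\le-4\beta$ at $t=1$. Let $[1,t^*]\subset[1,\ell_{\bar\imath}]$ be the largest interval on which
$$N\le-2\beta,\qquad|u(t)|\ge\tfrac12|u(1)|e^{\beta(t-1)}.\tag{3.13}$$

For $t$ in this interval, define $i=i(t)$ by $s_i/8<|u(t)|\le s_i/4$. Since $|N|\le2L/|u|$, we have $|u|\le L/\beta$. Hence $i_1\le i\le\bar\imath$ and $t\le1+i/\beta<\ell_i$. In particular, $t^*<\ell_{\bar\imath}$.

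Now $\dot u=-\Gamma_{y(t)}(u)+e'-e$, so conditions 3 and 4 give $|\dot u+\Gamma(u)|\le24\eta_i|u|$. It follows that
$$\frac d{dt}\log|u|\ge\beta,\qquad|\dot u|\le2|u|.\tag{3.14}$$
Using $\nabla W_x(v)=2(\Gamma(v)-W_x(v)v)/|v|^2$ and $|\Gamma(u)|^2\ge N^2|u|^2$, we also get
$$\dot W\le-2N(N-W)+96\eta_i\le2|N-W|+96\eta_i.\tag{3.15}$$

We claim that
$$|N-W|\le C\beta^{-2}i^{-2}\quad\text{when }|u(t)|>s_{i_2}.\tag{3.16}$$
In this case $i\ge i_2$. Let $v=u(t')$ with $1\le t'\le t$, and let $|v'|\le s_i/4$. Since
$$\Gamma_{y'(t')}(v')=\Gamma_{y(t')}(v+v')-\Gamma_{y(t')}(v),$$
steadiness of both curves gives $|\Gamma(v+v')-\Gamma(v)-\Gamma(v')|\le3\eta_is_i$. Integrating along $[0,v']$, we obtain
$$|\varphi_x(v+v')-\varphi_x(v)-\varphi_x(v')-\langle\Gamma(v),v'\rangle|\le\eta_is_i^2.$$
For any two points $v,v'$ of $u([1,t])$ we may exchange their roles, which yields
$$|\langle\Gamma(v),v'\rangle-\langle\Gamma(v'),v\rangle|\le2\eta_is_i^2.$$

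Put $E(v)=2\varphi_x(v)-\langle\Gamma(v),v\rangle$, so that $E(u)=(W-N)|u|^2$. The trapezoidal rule for $\varphi_x$ on $[v,v']$ now gives
$$|E(v')-E(v)|\le2\eta_is_i^2+|v'-v|^2.$$
By (3.14), the path $u([1,t])$ has length at most $s_i/\beta$. Divide it into $i^2$ arcs of equal length. Then
$$|E(u(t))|\le2|u(1)|^2+(2+\beta^{-2})i^{-2}s_i^2.$$
Since $|u(1)|\le8\cdot2^{-i/2}s_i$, this proves (3.16).

Integrate (3.15), using $dt\le\beta^{-1}d\log|u|$, condition 1 and (3.16). For large $i_1$ we find, at $t=t^*$,
$$W\le-5\beta+\frac\beta8+C\beta^{-3}\sum_{i\ge i_1}i^{-2}\le-4\beta,\qquad N\le-3\beta.$$
Together with (3.14), this makes both inequalities in (3.13) strict at $t^*$, contradicting maximality. □

## 4. Necessary Conditions for Convergence

We first bound the time that SGD can spend near a stationary point that is not admissible.

**Theorem 4.1.** *There is $q=q(n)$ with the following property. Let $\varphi$ be a definable $C^{1,1}$ function, and let $\bar x$ be a stationary point that is not admissible. Then $\bar x$ has a neighborhood $U$ such that, for all $B\ge1$ and $\varepsilon>0$ and all sufficiently small $\gamma$,*
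$$\mathbb P(x_0,\dots,x_K\in U)\le\varepsilon,\qquad K:=\lceil\gamma^{-1}\log^q(1/\gamma)\rceil,$$
*for every run of (2.1) that satisfies (2.2) and has $\gamma/B\le\gamma_k\le\gamma$ for $k\le K$.*

*Proof.* Translate so that $\bar x=0$. Multiply $\varphi$ by a semialgebraic $C^2$ cutoff equal to $1$ near $0$, and rescale the function, the steps and the noise. We may then work under the assumptions of Section 3. We use the notation (3.12) with $\delta=\sqrt\gamma$.

*Step 1: negative curvature.* There is $\beta\in(0,1/10]$ such that
$$\min_{|v|=r}W_x(v)\le-6\beta\tag{4.1}$$
whenever $|x|\le\beta$, $0<r\le\beta$, and one of the following holds:
$$\text{(A)}\ \ |x|\le\beta r;\qquad\qquad\text{(B)}\ \ r\le\beta|x|\ \text{ and }\ |\nabla\varphi(x)|\le\beta|x|.$$

Indeed, the definable function $r\mapsto\min_{|v|=r}W_0(v)$ has a limit at $0$, which is negative because (Q) fails. As $|W_x(v)-W_0(v)|\le4|x|/r$, case (A) follows for small $\beta$.

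Since (D) fails, there is $c>0$ such that $\lambda_{\min}(\nabla^2\varphi(z))<-c$ wherever the Hessian exists, $0<|z|\le c$ and $|\nabla\varphi(z)|\le c|z|$. In case (B), all $z\in\mathbb B_r(x)$ satisfy $0<|z|\le2\beta$ and $|\nabla\varphi(z)|\le3\beta|z|$. If $6\beta\le c$, Lemma 2.2 gives (4.1).

Set $U=\mathbb B_\beta(0)$.

*Step 2: a perturbed gradient curve.* Put $t_k=\sum_{i<k}\gamma_i$, $S_k=\sum_{i<k}\gamma_i\xi_{i+1}$ and $T=\lfloor\log^{q-1}(1/\gamma)\rfloor$. For small $\gamma$, the time $T$ is reached within the allowed number of steps.

Let $x(t)$ and $S(t)$ interpolate $x_k$ and $S_k$ linearly between the times $t_k$. Let $\bar S$ interpolate $S$ linearly between integer times, and define
$$y:=x+S-\bar S.$$
Then $y(j)=x(j)$ at every integer $j$.

Let $D_j$ be the diameter of the set of all $S_k,S_{k+1}$ for which $(t_k,t_{k+1})$ meets $(j,j+1)$, and put $\omega_j=3D_j+L\gamma$. Since $\dot y=-\nabla\varphi(x_k)-(S(j+1)-S(j))$ on these intervals, we have
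$$|e|\le\omega_j,\qquad|x-y|\le\omega_j\quad\text{on }[j,j+1].$$
Doob's inequality gives $\mathbb E\,\omega_j^2\le C\gamma$, and hence $\mathbb E\,\mathcal E\le C\gamma$.

Call $j$ *quiet at level $i$* if it is $(s_i,\eta_i,\ell_i)$-steady and $\omega_{j'}\le\eta_is_i$ for $j\le j'<j+\ell_i$. Let $F_j(i_0)$ be the event that $j$ is not quiet at some level $i\in[i_0,\bar\imath]$. Write $\operatorname{Av}$ for the average over the integers $j\in[0,T-\ell_{\bar\imath}]$.

Note that $\bar\imath=O(\log(1/\gamma))$, and fix $q>p+1+(4n+14)/\kappa$. Corollary 3.2 and the inequalities of Jensen and Chebyshev give
$$\operatorname{Av}\,\mathbb P(F_j(i_0))\le\Theta(i_0)+o(1),\qquad\Theta(i_0):=C\sum_{i\ge i_0}i^{4n+13}4^{-\kappa i}.\tag{4.2}$$
Here $o(1)\to0$ as $\gamma\to0$, uniformly over the runs considered.

*Step 3: a second continuation.* Let $k(j)$ be the index with $t_{k(j)}\le j<t_{k(j)+1}$, and put $\mathcal G_j=\mathcal F_{k(j)+1}$. Fix a history up to this index, and use the regular conditional law of the later noise. The history determines $x:=x(j)$.

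Let $i_1$ be large and $i_2\ge2i_1$. Assume that:

- (4.1) holds at $x$ with $r=4s_{i_1}$;
- condition 1 of Proposition 3.4 holds at $x$;
- the history has some continuation $y$ that is quiet at $j$ at all levels in $[i_1,\bar\imath]$.

We claim that, for small $\gamma$,
$$\mathbb P(F_j(i_2)\mid\mathcal G_j)\ge\pi(i_1)>0,\tag{4.3}$$
where $\pi(i_1)$ is independent of $i_2$, $\gamma$ and the history.

Keep $y$ fixed and denote the random continuation by primes. Choose $v$ with $|v|=r$ and $W_x(v)\le-6\beta$. Put $\varrho=\beta r/16$ and
$$z_k:=\big(x'_k-y(t_k)-(t_k-j)v\big)/\varrho,\qquad k(j)<k\le k(j+1).$$
Initially $|z_k|\le1/2$.

When $|z_k|<1$, the increment $z_{k+1}-z_k$ has conditional mean $O(\gamma_k)$. Its conditional covariance lies between $c\gamma_kI$ and $C\gamma_kI$, and its third moment is $O(\gamma_k\sqrt\gamma)$. These constants depend only on $i_1$, $\beta$, $B$ and $L$.

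Use the $C^3$ barrier $\Phi(z)=\mu^4$, where $\mu=(1-|z|^2)_+$. Since $\nabla\Phi=-8\mu^3z$ and $\nabla^2\Phi=48\mu^2zz^T-8\mu^3I$, Taylor's formula gives
$$\mathbb E[\Phi(z_{k+1})\mid\mathcal F_k]\ge\Phi(z_k)+\gamma_k(c\mu^2|z_k|^2-C\mu^3)-C\gamma_k\sqrt\gamma.$$
The bracket is nonnegative for small $\mu$, so it is always at least $-C'\mu^4$. Thus
$$\mathbb E[\Phi(z_{k+1})\mid\mathcal F_k]\ge(1-C'\gamma_k)\Phi(z_k)-C\gamma_k\sqrt\gamma,$$
which is also trivially true when $|z_k|\ge1$.

Iterating, we find that $|z_{k(j+1)}|<1$ with probability bounded below. The next noise increment exceeds $\delta$ in norm with probability $O(\gamma^{3/2})$. Hence, with probability at least some $2\pi(i_1)>0$, this increment is at most $\delta$ and
$$|y'(j+1)-y(j+1)-v|\le2\varrho=\beta r/8.$$
This implies condition 2 of Proposition 3.4, with $j$ as the origin of time.

On this event, $\mathbb E[(\omega'_{j'})^2\mid\mathcal G_{j+1}]\le C\gamma$ for $j'\ge j+1$. Condition 3 therefore fails for $y'$ with conditional probability at most
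$$C\sum_{i\ge i_1}\ell_i\eta_i^{-2}4^{-i}\le\frac12.$$
When conditions 2 and 3 both hold, Proposition 3.4 forces $y'$ to be non-steady at some level in $[i_2,\bar\imath]$. This proves (4.3).

*Step 4: choice of scales.* Let $m=\lceil16C_0/\beta^2\rceil+2$. Choose a large $\iota_1$ with $\Theta(\iota_1)\le\varepsilon/3$. Then choose $\iota_2,\dots,\iota_{m+1}$ successively so that
$$\iota_{\nu+1}\ge2\iota_\nu,\qquad2^{\iota_{\nu+1}-\iota_\nu}\ge\beta^{-2},\qquad\Theta(\iota_{\nu+1})\le\frac{\varepsilon\,\pi(\iota_\nu)}{3m}.$$

Let $x=x(j)\in U$. By Lemma 3.3, condition 1 with $(i_1,i_2)=(\iota_\nu,\iota_{\nu+1})$ fails for at most $m-2$ indices $\nu\le m$. At most one of the radii $r_\nu=4s_{\iota_\nu}$ lies in $(\beta|x|,|x|/\beta)$. Let $\nu(x)$ be the first index that is excluded for neither reason.

Suppose also that $F_j(\iota_1)$ does not occur. If $r_{\nu(x)}\ge|x|/\beta$, we are in case (A) of Step 1. Otherwise $r_{\nu(x)}\le\beta|x|$. Take $i\in[\iota_1,\bar\imath]$ with $s_i/2<|x|\le s_i$. Integrating $\dot y=-\nabla\varphi(y)+e$ over $[j,j+1]$ and using property (b) of steadiness gives
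$$|\nabla\varphi(x)|\le3\eta_is_i\le\beta|x|.$$
So we are in case (B). In either case, Step 3 applies with $\nu=\nu(x)$. Consequently,
$$\mathbb P(x(j)\in U)\le\mathbb P(F_j(\iota_1))+\sum_{\nu=1}^m\frac{\mathbb P(F_j(\iota_{\nu+1}))}{\pi(\iota_\nu)}.$$
By (4.2), the average of the right side is at most $2\varepsilon/3+o(1)$. If all iterates lie in the ball $U$, then so do all points $x(j)$. The theorem follows. □

**Theorem 4.2.** *Let $\varphi$ be a definable $C^{1,1}$ function. Assume (2.2), and let $c_1k^{-\alpha}\le\gamma_k\le c_2k^{-\alpha}$ for $k\ge1$, where $c_1,c_2>0$ and $0<\alpha<1$. Almost surely, if $(x_k)$ converges, then its limit $\bar x$ is an admissible stationary point. In particular, $\partial^2\varphi(\bar x)$ has a linear positive semi-definite selection.*

*Proof.* Since $\sum_k\gamma_k^2/t_{k+1}^2<\infty$, the martingale law of large numbers gives $S_k/t_k\to0$. Summing (2.1) and dividing by $t_k$ shows that every limit is stationary.

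Let $U$ be a neighborhood supplied by Theorem 4.1. For large $k$, apply that theorem conditionally on $\mathcal F_k$, with $\gamma=c_2k^{-\alpha}$. Here $K=o(k)$, so the next $K$ steps are comparable to $\gamma$. The conditional probability of staying in $U$ during these steps is at most $1/2$. By iteration, the probability of eventually staying in $U$ is zero.

Finally, countably many interiors of such neighborhoods cover all the stationary points that are not admissible. □

The result also covers nonsmooth and constrained problems through their Moreau envelopes. Below, $\partial^2g$ denotes the limiting coderivative of $\partial g$.

**Corollary 4.3.** *Let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and definable. Suppose that $g+\frac\rho2|\cdot|^2$ is convex for some $\rho>0$, and let $0<\mu<1/\rho$. With steps and noise as in Theorem 4.2, consider*
$$x_{k+1}=x_k+\gamma_k\big(\operatorname{prox}_{\mu g}(x_k)-x_k-\xi_{k+1}\big).$$
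*Almost surely, if $x_k\to\bar x$, then $0\in\partial g(\bar x)$, and the graph of $\partial^2g(\bar x,0)$ contains an $n$-dimensional subspace of pairs $(u,z)$ with $\langle z,u\rangle\ge0$.*

*Proof.* The recursion is SGD for $\mu g_\mu$, where the Moreau envelope $g_\mu$ is definable and $C^{1,1}$. Thus $\nabla g_\mu(\bar x)=0$, and $g_\mu$ has a limiting Hessian $H$ at $\bar x$ with $0\preceq H\preceq I/\mu$.

The map $(x,v)\mapsto(x-\mu v,v)$ carries the graph of $\nabla g_\mu$ onto that of $\partial g$. Transforming normals gives $Hu\in\partial^2g(\bar x,0)(u-\mu Hu)$ for all $u$. The pairs $(u-\mu Hu,Hu)$ form the required subspace. □

The next example shows that SGD rejects some points that pass both tests of [3].

**Example 4.4.** On $\mathbb R^2$, let
$$\varphi(x)=|x|^2-2\big((x_1^2-x_2^2)_+\big)^2/|x|^2,\qquad\varphi(0)=0.$$
This function is semialgebraic, $C^{1,1}$, even and homogeneous of degree two. It equals $|x|^2$ on the sector $|x_2|>|x_1|$, so $2I$ is a limiting Hessian at $0$. Gradient descent with small constant steps converges to $0$ from this sector.

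If $z\in\widehat\partial^2\varphi(0)(u)$, oddness and homogeneity force $\langle u,\nabla\varphi\rangle=\langle z,\cdot\rangle$, so $z=2u$. Thus both necessary conditions of [3] hold.

However, $\varphi(1,0)=-1$, so (Q) fails. On the unit circle $\varphi=1-2(\cos2\theta)_+^2$ has only simple zeros. Hence $|\nabla\varphi(x)|\ge c|x|$, and (D) fails too. By Theorem 4.2, SGD almost surely does not converge to $0$.

Definability cannot be removed from Theorem 4.2. The mechanism below resembles the stabilization of an inverted pendulum by vibration.

**Example 4.5.** Put $Q(\theta)=2+\sin2\theta$ and consider
$$\dot s=\varepsilon^3s+\varepsilon\sin\theta,\qquad\dot\theta=1/Q(\theta)+\varepsilon s\cos\theta.\tag{4.4}$$
For $|s|\le2$,
$$ds/d\theta=\varepsilon Q\sin\theta-\varepsilon^2sQ^2\sin\theta\cos\theta+O(\varepsilon^3).$$
The return map from $\theta=0$ to $\theta=2\pi$ is therefore $s\mapsto(1-2\pi\varepsilon^2)s+O(\varepsilon^3)$, and the return time is $4\pi+O(\varepsilon)$. Fix $\varepsilon$ so small that this map sends $[-1,1]$ into its interior and the return time lies in $(12,13)$.

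Choose a smooth compactly supported $\chi$ with $\chi(s)=s$ on $[-2,2]$ and $|\chi''|\le\varepsilon^2/2$. For $x_2<0$, put $\theta(x_2)=e^{-1/x_2}$ and $\sigma=1/\theta'=x_2^2e^{1/x_2}$. Define
$$\varphi(x)=-\frac{\varepsilon^3}2x_1^2-\varepsilon\sigma^2\chi(x_1/\sigma)\sin\theta+\int_{x_2}^0\frac{\sigma(t)}{Q(\theta(t))}\,dt,$$
and let $\varphi=-\varepsilon^3x_1^2/2$ for $x_2\ge0$.

As $x_2\uparrow0$, the last two terms have gradient $O(\sigma)$ and bounded Hessian. Hence $\varphi$ is $C^{1,1}$ and $\nabla\varphi(0)=0$. Since $\partial^2\varphi/\partial x_1^2\le-\varepsilon^3/2$ everywhere, we have
$$\langle z,u\rangle\le-\varepsilon^3/2\qquad\text{for }u=(1,0)\text{ and all }z\in\partial^2\varphi(0)(u).$$
So no positive semi-definite selection exists.

In the coordinates $s=x_1/\sigma$ and $\theta$, the gradient flow on $|s|\le2$ equals (4.4) up to $O(\sigma')=o(1)$. Let $\Sigma_m=\{\theta=2\pi m,\ |s|\le1\}$; on it, $\sigma$ is comparable to $1/(m\log^2m)$. By Gronwall's inequality, for large $m$, interpolated SGD passes from $\Sigma_m$ to $\Sigma_{m+1}$ in a time between $11$ and $14$. This requires only that the steps and the oscillation of $S$ during that period be at most $c/(m\log^2m)$.

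Take bounded noise and $\gamma_k=(k+k_0)^{-\alpha}$ with $2/3<\alpha<1$. The step at time $t$ is $O\big((t+k_0^{1-\alpha})^{-\alpha/(1-\alpha)}\big)$, and $\alpha/(1-\alpha)>2$. Start on a fixed $\Sigma_{m_0}$ with $m_0$ large. By Azuma's inequality and a union bound, all passages succeed with probability tending to one as $k_0\to\infty$. On that event, $x_k\to0$.

## 5. Sufficient Conditions for Convergence

Already for $C^2$ functions, convergence to a degenerate point depends on terms of higher order. A converse to Theorem 4.2 must therefore allow a flat perturbation. In this section the iteration starts at the index $k_0$.

**Theorem 5.1.** *Let $\bar x$ be an admissible stationary point of a semialgebraic $C^{1,1}$ function $\varphi$. Let $1/2<\alpha<1$ and $B>0$. There are a semialgebraic $C^2$ function $h$, flat at $\bar x$, and a point $x^0\ne\bar x$ with the following property. For all large $k_0$ and every noise with $|\xi_k|\le B$, SGD for $\varphi+h$, with $\gamma_k=k^{-\alpha}$ and $x_{k_0}=x^0$, converges to $\bar x$ with probability at least $1/2$.*

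*Proof.* Let $\bar x=0$ and $\varphi(0)=0$. It suffices to define $h$ near $0$. Put $g=\varphi+h$.

A semialgebraic $C^1$ function has finitely many critical values. So, in a small ball, every stationary point of $g$ lies in $\{g=0\}$. It is then enough to keep the iterates in a compact subset $\mathcal K$ of this ball such that $g>0$ on $\mathcal K\setminus\{0\}$.

Indeed, until the iterates leave $\mathcal K$,
$$\mathbb E[g(x_{k+1})\mid\mathcal F_k]\le g(x_k)-\gamma_k|\nabla g(x_k)|^2+C\gamma_k^2.\tag{5.1}$$
By the Robbins–Siegmund theorem [18], on the event of no exit, $g(x_k)$ converges and $\liminf|\nabla g(x_k)|=0$. Hence $g(x_k)\to0$ and $x_k\to0$.

*Case 1: (Q) holds.* By Puiseux expansion, $\varphi(x)\ge-|x|^{2+2\nu}$ near $0$ for some rational $\nu>0$. With $h=|x|^{2+\nu}$, the origin is a strict local minimizer of $g$. Let $\mathcal K$ be a small ball. By (5.1) and the supermartingale maximal inequality, the probability of exit is at most $C\big(g(x^0)+\sum_{k\ge k_0}\gamma_k^2\big)$. This is less than $1/2$ when $x^0$ is near $0$ and $k_0$ is large.

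*Case 2: (D) holds.* The function $\varphi$ is $C^3$ outside a closed null set. By Lemma 2.2, the points $z_j$ in (D) may be taken outside that set. Curve selection gives, after a rotation, a semialgebraic curve $z(r)=(r,\zeta(r))$ along which (D) holds and near each point of which $\varphi$ is $C^3$. Puiseux expansions give a rational $\nu\in(0,1/2]$ such that, for small $r>0$,
$$\zeta(r),\ \nabla\varphi(z(r))=O(r^{1+2\nu}),\qquad\varphi(z(r))=O(r^{2+2\nu}),\qquad\nabla^2\varphi(z(r))\succeq-r^{2\nu}I.$$
The $O$-estimates may be differentiated.

Let $\chi\ge0$ be a semialgebraic $C^3$ cutoff, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $r>0$ and $w\in\mathbb R^{n-1}$, put
$$h_1(r,\zeta(r)+w)=\chi(|w|^2/r^2)\Big[r^\nu|w|^2-\varphi(z(r))-\langle\nabla\varphi(z(r)),(0,w)\rangle\Big],$$
and let $h_1=0$ for $r\le0$. Its derivatives of order $j\le2$ are $O(r^{2+\nu-j})$, so it is $C^2$ and flat at $0$.

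The function $g_0=\varphi+h_1$ and its gradient vanish on the curve. Hence $\nabla^2g_0(z)z'=0$. Moreover, $\nabla^2g_0(z(r))\succeq r^\nu I$ on $\{0\}\times\mathbb R^{n-1}$, and therefore also on the normal space to the curve.

Let $d(x)$ be the distance to the curve, and let $\rho(x)$ be the parameter of the nearest point. Near each point of the curve, $\rho$ and $d^2$ are $C^2$, with $\nabla\rho$ parallel to $z'(\rho)$ and orthogonal to $\nabla d^2$. Taylor's formula gives there
$$g_0\ge0,\qquad\langle\nabla g_0,\nabla d^2\rangle\ge\rho d^2,\qquad\langle\nabla g_0,\nabla\rho\rangle=O(d^2).$$
The radii of validity and the constants can be chosen as semialgebraic functions of $r$, so they are controlled by powers of $r$. Thus, for some integer $m$, the following hold in the tube $d\le\rho^m$ near the origin:
$$\begin{gathered}g_0\ge0,\qquad\langle\nabla g_0,\nabla d^2\rangle\ge\rho d^2,\qquad|\langle\nabla g_0,\nabla\rho\rangle|\le\rho^{-m}d^2,\\ |\nabla\rho|\le2,\qquad\|\nabla^2d^2\|\le3,\qquad\|\nabla^2\rho\|\le\rho^{-m}.\end{gathered}\tag{5.2}$$

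Choose $\varepsilon>0$ with $(m+1)\varepsilon<\min\{\alpha-\frac12,\,1-\alpha,\,\frac14\}$. Take an integer $M>2+(1-\alpha)/\varepsilon$ so large that $h_2=\chi(d^2/\rho^{2m})\rho^M$, extended by zero, is $C^2$ and flat at $0$. Put $h=h_1+h_2$.

Let $\mathcal K$ be the closure of $\{0<\rho\le3r_0,\ d\le\rho^m/2\}$, with $r_0$ small, and let $x^0=z(r_0)$. On $\mathcal K\setminus\{0\}$ we have $g=g_0+\rho^M>0$.

Write $d_k=d(x_k)$ and $\rho_k=\rho(x_k)$. Let $\tau$ be the first index with $d_k>k^{-1/4}$ or $\rho_k\notin[k^{-\varepsilon},2r_0]$. If $k_0$ is large and $k<\tau$, the whole segment $[x_k,x_{k+1}]$ lies in $\mathcal K$, and $\rho\ge k^{-\varepsilon}/2$ on it. We show that $\mathbb P(\tau=\infty)\to1$ as $k_0\to\infty$.

*Normal motion.* For an integer $N\ge2$ and $k<\tau$, (5.2) and Young's inequality give
$$\begin{aligned}\mathbb E[d_{k+1}^{2N}\mid\mathcal F_k]&\le(1-\gamma_kk^{-\varepsilon})d_k^{2N}+C\gamma_k^2(d_k+\gamma_k)^{2N-2}\\&\le(1-\tfrac12\gamma_kk^{-\varepsilon})d_k^{2N}+C\gamma_k^{N+1}k^{\varepsilon N}.\end{aligned}$$
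Since $\alpha+\varepsilon<1$, the variables $V_k=k^{N/2}d_k^{2N}$ satisfy
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+Ck^{-N(\alpha-1/2-\varepsilon)}.$$
Fix $N$ so that the last term is summable. As $V_{k_0}=0$, the maximal inequality shows that $d_k\le k^{-1/4}$ for all finite $k\le\tau$, with probability tending to one.

*Tangential motion.* For $k<\tau$,
$$\rho_{k+1}=\rho_k-\gamma_kM\rho_k^{M-1}|\nabla\rho(x_k)|^2-\gamma_k\langle\nabla\rho(x_k),\xi_{k+1}\rangle+O(k^{m\varepsilon-\alpha-1/2}).$$
Let $R_k$ be the sum of the last two terms over the indices from $k$ to $\tau-1$. By the choice of $\varepsilon$ and Kolmogorov's inequality on dyadic blocks, $|R_k|\le k^{-\varepsilon}/2$ for all $k\ge k_0$, with probability tending to one.

On this event, $u_k=\rho_k+R_k$ satisfies
$$u_k\ge u_{k+1}\ge u_k-C\gamma_ku_k^{M-1}\qquad(k<\tau).$$
Therefore $u_k^{2-M}\le C+Ck^{1-\alpha}$ up to the index $\tau$, with $C$ independent of $k_0$. By the choice of $M$, this gives $2k^{-\varepsilon}\le u_k\le3r_0/2$ for large $k_0$. Hence $\rho_k$ cannot leave its prescribed interval either, and $\tau=\infty$. □

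Combining the two theorems gives the characterization announced in the introduction.

**Corollary 5.2.** *Let $\bar x$ be a stationary point of a semialgebraic $C^{1,1}$ function $\varphi$, and let $1/2<\alpha<1$. Let $\gamma_k=k^{-\alpha}$, and let the $\xi_k$ be independent and uniformly distributed in the unit ball. The following are equivalent:*

1. *$\bar x$ is admissible;*
2. *for some semialgebraic $C^2$ function $h$ flat at $\bar x$, some initial index and some initial point, SGD for $\varphi+h$ converges to $\bar x$ with positive probability.*

*Proof.* Theorem 5.1 shows that 1 implies 2. The converse follows from Theorem 4.2, because a flat perturbation does not affect admissibility. □

**Remark 5.3.** Let $\varphi(x)=x^4$ for $x\ge0$ and $\varphi(x)=-x^2$ for $x<0$. The origin satisfies (D), although $\widehat\partial^2\varphi(0)(1)=[-2,0]$. This set is unchanged by flat perturbations. So, for $1/2<\alpha<1$, SGD does not enforce the Fréchet condition of [3, Theorem 3.3]. In contrast, for definable functions it does enforce the selection condition of [3, Theorem 3.7], and Example 4.4 shows that it enforces strictly more.
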